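# The Price of SEEDs: Tight Capacity Bounds for Monotone Bandwidth Allocation over Reliable Failover Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FAVE method of Liu and Lui estimates the availability of a flow from its SEEDs, the minimal failing link sets all of whose supersets also fail. SEEDs describe all flow failures only if the allocation policy is *coherent*, meaning that repairing a link never makes a flow fail. Max-min fairness is not coherent. We ask how much capacity coherence costs.

Assume that links fail independently and that each flow takes the first surviving route in a fixed list. Assume also that routes used under at most $k$ failures have at most $h$ links and total failure probability at most $\rho\le\varepsilon/(16(k+1))$. We show that every policy can be replaced by a coherent one with $O_{k,\varepsilon}((\log h/\log\log h)^{k/2})$ times the capacity, such that each flow's unavailability $\mu$ becomes at most $(1+\varepsilon)\mu+\rho^{k+1}$. This factor is independent of the numbers of links and flows. For every fixed $k$ its order is optimal, even under minimum-hop routing and with any constant in place of $1+\varepsilon$. Without reliable routes, the factor needed can be linear in the number of flows. Our results concern the existence of policies, and we do not give an efficient construction.

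## I. Introduction

A provider that sells bandwidth with availability targets has to know how often each flow loses its bandwidth. Liu and Lui [1] formalize this task as flow availability estimation (FAVE). Their sequential importance samplers are guided by SEEDs: link sets at which a flow fails, such that it also fails at every superset and at no proper subset.

**Motivations of coherent policies:** These samplers generate only supersets of SEEDs. Whether those cover all failures depends on how bandwidth is allocated.

Consider links $1:a\to b$, $2:c\to b$ and $3:c\to a$, each with capacity one and failure probability $p$. Flow 1 goes from $a$ to $b$ and flow 2 from $c$ to $b$, both with unit demand. Use shortest paths and max-min fairness, as in [1]. If link 2 fails, the flows share link 1 and flow 1 fails. If link 3 fails as well, flow 2 is disconnected and flow 1 recovers. Thus $\{1\}$ is the only SEED of flow 1. Even with the full SEED set, the estimate has mean $p$, while the unavailability is $p+p(1-p)^2$.

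The customer sees the same effect: repairing link 3 takes flow 1 out of service. A provider could rule this out by choosing a coherent policy. So we ask: *how much extra capacity does a coherent policy need to give every flow the availability that an arbitrary policy gives it?*

**High level ideas of our work:** We put the original policy through a mild stress test, raising the failure probabilities on a small link set $W$ by about $\gamma$. Flows that usually survive the test fit into $O(\gamma^{-k})$ times the capacity. We drop a flow when a suitable subset of the failed links gives a test that it does not survive. This rule is monotone.

When $\gamma^2|W|$ is small, searching over all these subsets barely increases the probability of a drop. Tests with more than about $\log h/\log\log h$ links are rarely needed. Balancing these two facts gives the exponent $k/2$.

**Contributions:**

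- For fixed failover lists with reliable routes, a capacity factor $O_{k,\varepsilon}((\log h/\log\log h)^{k/2})$ suffices. Each unavailability grows by at most a factor $1+\varepsilon$, plus $\rho^{k+1}$ (Theorem 1).
- If the original policy also chooses among reliable routes, and the coherent one may split flows, we obtain a weaker bound with exponent $k$ (Theorem 2).
- The capacity factor in Theorem 1 has the optimal order for every fixed $k$ (Theorem 3).
- With unreliable routes, matching max-min fairness on $N$ flows can require a factor $\Omega(N)$, even with a single sink (Theorem 4).

**Organizations:** Section II reviews earlier work and Section III defines the problem. Section IV designs the coherent policy, and Section V treats adaptive routing. Section VI proves the lower bounds. Section VII discusses capacity planning, and Section VIII concludes.

## II. Related Work & Preliminaries

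### A. Network Reliability Estimation

Classical reliability theory studies monotone structure functions [2]. We borrow its word "coherent", without requiring every component to be relevant. Connectivity and maximum flow are monotone automatically. Hence our question does not arise for cut-based importance sampling [3], or for the recent approximation algorithm for two-terminal reliability [4]. It arises in FAVE because flows compete for capacity. Section V-B of [1] identifies the failure event with the supersets of the full SEED set, which amounts to assuming coherence.

### B. Comparisons with Work on Allocation Policies

TeaVaR [5] and FloMore [6] optimize allocations against failure probabilities. FloMore chooses, separately for each flow, the scenarios in which to protect it. Its formulation does not require this choice to be monotone. Our upper bounds compare a coherent policy with arbitrary choices of this kind.

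Related requirements appear as resource monotonicity in fair division [7], in monotone contention resolution [8], and in universal stochastic covering [9]. These works concern utilities, selection probabilities or total cost. We need relative control of each flow's small failure probability, while failures also move flows between routes. We know of no earlier bound on the capacity needed for this.

### C. Probabilistic Tools

Lemma 2 is a second moment comparison of a planted and a null model, in the spirit of Mossel, Niles-Weed, Sun and Zadik [10]. It selects the first available witness, as in the Karp–Luby method [11]. Lemma 3 is a variant of high moment arguments for polynomials with nonnegative coefficients [12], [13]. Branching only on the links of the current route is also used in network verification [14].

We use Chebyshev's inequality and the following bound of Hoeffding [15]. If $Z$ counts the successes in at most $t$ draws without replacement, then
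$$\mathbb P[Z\le \mathbb EZ-s]\le\exp(-2s^2/t)\qquad(s>0).$$

## III. Problem Definition

The network is a finite directed multigraph with link set $\Omega$. Link $e$ has capacity $c_e>0$ and fails independently with probability $p_e\in[0,1)$. Write $X$ for the random set of failed links, and let
$$\Phi(L)=\prod_{e\in L}p_e=\mathbb P[L\subseteq X].$$

Flow $f$ has a demand $d_f>0$ and an ordered list of routes. When the links in $L$ fail, its route $r_f(L)$ is the first one disjoint from $L$, if there is one. Shortest path routing with fixed tie-breaking is a special case.

**Definition 1 (Policy).** A *policy with overhead* $\alpha$ assigns to every $L\subseteq\Omega$ a set $A(L)$ of served flows. Each served flow must have a route, and
$$\sum_{f\in A(L):\ e\in r_f(L)}d_f\le\alpha c_e\qquad\text{for every link }e.$$
The other flows are *dropped*. The unavailability of $f$ is $\mu_f(A)=\mathbb P[f\notin A(X)]$.

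For example, the flows whose demands are met by max-min fairness form a policy with overhead one.

**Definition 2 (Coherence).** A policy is *coherent* if $L\subseteq L'$ implies $A(L')\subseteq A(L)$.

**Remark:** Coherence says that each flow's failing sets are closed upward. This holds exactly when they are the supersets of its SEEDs. Hence, if all $p_e>0$, the samplers of [1] with full SEED sets are unbiased for all flows exactly when the policy is coherent.

**Definition 3 (Reliable routes).** Let $k\ge1$ be an integer. The network is *$(k,h,\rho)$-reliable* if every route $P=r_f(L)$ with $|L|\le k$ has at most $h$ links and satisfies $\sum_{e\in P}p_e\le\rho$.

This condition concerns single routes. The network as a whole may have many failed links at once.

## IV. Policy Design

Fix a $(k,h,\rho)$-reliable network with $\theta:=1-(k+1)\rho>0$, and a policy $A$ with overhead one. The parameters $\gamma\in(0,1/4]$ and $z\in(0,1)$ will be chosen later.

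### A. A Baseline Design

The obvious coherent policy drops $f$ at $X$ whenever $A$ drops it at some subset of $X$. It needs no extra capacity. A union bound gives unavailability at most
$$\sum_{L:\ f\notin A(L)}\Phi(L)\le \frac{\mu_f(A)}{\prod_{e\in\Omega}(1-p_e)}.$$
This guarantee deteriorates exponentially with the expected number of failures in the whole network. We want one that depends only on the routes.

### B. Failover Trees and Stress Tests

**1) Failover trees:** Each flow $f$ has a rooted tree. A node $v$ records disjoint sets $S_v$ and $U_v$ of links known to be down and up. Both are empty at the root. We write $d_v=d_f$.

The node is *open* if $|S_v|\le k$ and the route $P_v=r_f(S_v)$ exists. An open node has one child for each $i\in P_v\setminus U_v$. The child adds $i$ to the down set, and adds the links preceding $i$ on $P_v$ to the up set. For open $v$, put $V_v=U_v\cup P_v$.

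A set $L$ *reaches* $v$ if $S_v\subseteq L$ and $U_v\cap L=\emptyset$. It *stops* at an open node $v$ if also $P_v\cap L=\emptyset$, and in that case $r_f(L)=P_v$. If $L$ reaches an open node without stopping, it reaches exactly one child. So $L$ follows a single branch, which ends at a node where it stops, a node with no route, or a node with $|S_v|=k+1$.

Induction on $t$ gives the first bound below. The second holds because $V_v$ lies in a union of at most $k+1$ routes.
$$\sum_{v\text{ of }f:\ |S_v|=t}\Phi(S_v)\le\rho^t,\qquad \prod_{i\in V_v}(1-p_i)\ge\theta.\tag{1}$$

**2) Stress tests:** For $W\subseteq\Omega$, let $\mathbb P_W$ be the product law with $p_i$ replaced by $p_i+\gamma(1-p_i)$ for all $i\in W$. For an open node $v$ of $f$, define
$$z_v(W)=\mathbb P_W\big[f\notin A((X\cup S_v)\setminus V_v)\big].$$
This depends only on $W\setminus(S_v\cup V_v)$. By independence,
$$\mathbb P_W[X\text{ stops at }v,\ f\notin A(X)]=z_v(W)\,\mathbb P_W[X\text{ stops at }v].\tag{2}$$

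We say that $W$ *rejects* $v$ if $z_v(W)\ge z$. Let $G_e(W)$ consist of the open nodes $v$, over all flows, such that $e\in P_v$, $V_v\cap W=\emptyset$, and $W$ does not reject $v$.

**Lemma 1 (Load).** Let $\lambda=1/((1-z)\theta\gamma^k)$. For all $e$ and $W$,
$$\sum_{v\in G_e(W)}d_v\,\Phi(S_v\setminus W)\,\gamma^{-|S_v\setminus W|}\le\lambda c_e.$$

**Proof:** For $v\in G_e(W)$, Eq. (1) gives
$$\mathbb P_W[X\text{ stops at }v]\ge\theta\gamma^{|S_v\cap W|}\Phi(S_v\setminus W)\ge\theta\gamma^{k-|S_v\setminus W|}\Phi(S_v\setminus W).$$
By Eq. (2), the flow is served on at least a $1-z$ fraction of this event. The stopping events of one flow are disjoint. Since the expected load of $A$ on $e$ under $\mathbb P_W$ is at most $c_e$, summing over $v$ proves the claim. ∎

### C. Conditions for Rare Drops

The next lemma bounds the probability that $X$ contains a test under which a given event $D$ becomes likely. The event $D$ need not be monotone.

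**Lemma 2 (Planting).** Let $D,E$ be events. Suppose each $X\in E$ is assigned a set $J(X)\subseteq X$ with $|J(X)|\le j$ and $\mathbb P_{J(X)}[D]\ge z$. Suppose $\kappa,\eta>0$ satisfy
$$\mathbb P[E,\ T\subseteq J]\le\kappa\,\eta^{|T|}\Phi(T)\qquad\text{for all }T.\tag{3}$$
Then
$$\mathbb P[E]\le\kappa(1+\eta\gamma^2)^j\,\mathbb P[D]/z^2.$$
Condition (3) always holds with $\kappa=\eta=1$.

**Proof:** Assume $\mathbb P[E]>0$. Almost surely $J$ contains only links with $p_i>0$, so we consider only sets of such links. Let $x_i$ indicate $i\in X$, and put $\chi_T=\prod_{i\in T}(x_i-p_i)/p_i$. These functions are orthogonal under $\mathbb P$, and $\mathbb E\chi_T^2\le1/\Phi(T)$.

The density of $\mathbb P_W$ with respect to $\mathbb P$ is
$$\prod_{i\in W}\Big(1+\gamma\frac{x_i-p_i}{p_i}\Big)=\sum_{T\subseteq W}\gamma^{|T|}\chi_T.$$
Average it over $W$ distributed as $J$ given $E$. With $\pi_T=\mathbb P[T\subseteq J\mid E]$, the result is $g=\sum_T\gamma^{|T|}\pi_T\chi_T$. By assumption $\mathbb E[g\mathbf 1_D]\ge z$. By Eq. (3),
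$$\mathbb Eg^2\le\sum_T\frac{\gamma^{2|T|}\pi_T^2}{\Phi(T)}\le\frac{\kappa}{\mathbb P[E]}\sum_T(\eta\gamma^2)^{|T|}\pi_T\le\frac{\kappa(1+\eta\gamma^2)^j}{\mathbb P[E]}.$$
Cauchy–Schwarz gives $z^2\le\mathbb Eg^2\cdot\mathbb P[D]$, which is the claimed bound. The last assertion follows from $J\subseteq X$. ∎

The following lemma supplies a better $\kappa$ when an overload survives all small tests.

**Lemma 3 (Growth).** Let $\mathcal L$ be a family of link sets, $j\ge0$ an integer, $C>0$ and $\gamma\in(0,1]$. Suppose that for each $W$ with $|W|<j$ there are finitely many sets $S_v$ with weights $d_v\ge0$, indexed by $v\in G(W)$, such that

1. $\sum_{v\in G(W)}d_v\Phi(S_v\setminus W)\gamma^{-|S_v\setminus W|}\le C$;
2. $\sum_{v\in G(W):\,S_v\subseteq L}d_v\ge2C$ whenever $W\subseteq L\in\mathcal L$.

Then, for every $W$,
$$Q(W):=\mathbb P[\exists L\in\mathcal L:\ W\subseteq L\subseteq X]\le\Phi(W)\gamma^{j-|W|}.$$

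**Proof:** For $|W|\ge j$, use $Q(W)\le\Phi(W)$. For smaller $W$, use downward induction on $|W|$.

Suppose $L$ witnesses the event defining $Q(W)$. By condition 1, the indices with $S_v\subseteq W$ have total weight at most $C$. By condition 2, those with $S_v\subseteq L$ and $S_v\not\subseteq W$ therefore have total weight at least $C$. For each of them, $L$ also witnesses the event defining $Q(W\cup S_v)$. Taking expectations,
$$C\,Q(W)\le\sum_{v\in G(W):\,S_v\not\subseteq W}d_vQ(W\cup S_v)\le\Phi(W)\gamma^{j-|W|}\sum_{v\in G(W)}d_v\Phi(S_v\setminus W)\gamma^{-|S_v\setminus W|}.$$
The last sum is at most $C$. ∎

### D. The Coherent Policy

**Definition 4 (Persistent overload).** A set $L$ is *$(e,j)$-persistent* if the following holds for every $W\subseteq L$ with $|W|<j$. The nodes $v$ at which $L$ stops, with $e\in P_v$ and not rejected by $W$, have total demand greater than $2\lambda c_e$.

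Every set is $(e,0)$-persistent, and persistence is preserved when $j$ decreases.

**Policy $B$.** At failure set $X$, drop flow $f$ if one of the following holds, and serve it otherwise.

- **(a)** The flow has no surviving route.
- **(b)** Its tree has a node $v$ with $|S_v|=k+1$ and $S_v\subseteq X$.
- **(c)** There are sets $W\subseteq L\subseteq X$, a node $v$ of $f$ at which $L$ stops, and a link $e\in P_v$, such that $W$ rejects $v$ and $L$ is $(e,|W|)$-persistent.

**Theorem 1.** Let $0<\varepsilon\le1$, and let the network be $(k,h,\rho)$-reliable with $(k+1)\rho\le\varepsilon/16$. Let $m$ be the least integer with $m\ge4k$ and $m^{m/8}\ge16h/\varepsilon$. For every policy $A$ with overhead one, there is a coherent policy $B$ with overhead
$$\frac{35}{\varepsilon}\Big(\frac{16m}{\varepsilon}\Big)^{k/2}=O_{k,\varepsilon}\bigg(\Big(\frac{\log h}{\log\log h}\Big)^{k/2}\bigg)$$
such that every flow satisfies
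$$\mu_f(B)\le(1+\varepsilon)\mu_f(A)+\rho^{k+1}.$$

**Proof:** Conditions (a)–(c) remain true when $X$ grows, so $B$ is coherent.

*Step 1: the overhead is at most $2\lambda$.* By (a) and (b), $X$ stops at a node of every served flow. Let $\mathcal K$ be the set of these nodes whose routes contain $e$. Suppose their demand exceeds $2\lambda c_e$.

If $X$ rejected none of them, then $\mathcal K\subseteq G_e(X)$. Lemma 1 would then bound their demand by $\lambda c_e$. So some $W\subseteq X$ rejects a node $v\in\mathcal K$, and we take such a $W$ of minimum size. By minimality, $X$ is $(e,|W|)$-persistent. Rule (c), with $L=X$, now drops the flow of $v$. This is a contradiction.

*Step 2: the cost of rule (c) at one node.* Fix an open node $v$ of $f$ with $\Phi(S_v)>0$. Put $\Omega_v=\Omega\setminus(S_v\cup V_v)$.

In rule (c), the set $L$ contains $S_v$ and avoids $V_v$. Replacing $W$ by $W\setminus S_v$ preserves both rejection and persistence, so we may assume $W\subseteq\Omega_v$. The event that rule (c) applies at $v$ with such a $W$ of size $j$ therefore has the form
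$$\{S_v\subseteq X\}\cap E_j,$$
where $E_j$ depends only on $X\cap\Omega_v$.

We apply Lemma 2 on the links of $\Omega_v$. Let $D$ be the event that $A$ drops $f$ at $S_v\cup(X\cap\Omega_v)$, so that $\mathbb P_W[D]=z_v(W)$. In each application, $J$ is the first witness $W$ in a fixed order.

For small witnesses, $\kappa=\eta=1$ gives
$$\mathbb P\Big[\bigcup_{j\le m}E_j\Big]\le(1+\gamma^2)^m\,z_v(\emptyset)/z^2.$$

For $j>m$, apply Lemma 3 to the $(e,j)$-persistent sets, with $G=G_e$ and $C=\lambda c_e$. Condition 1 is Lemma 1. Condition 2 follows from Definition 4, since a node $v'$ at which $L$ stops has $S_{v'}\subseteq L$ and $V_{v'}\cap W=\emptyset$ for all $W\subseteq L$.

Let $T\subseteq\Omega_v$. If $S_v\subseteq X$, $E_j$ holds and $T\subseteq J$, then for some $e\in P_v$ an $(e,j)$-persistent set lies between $S_v\cup T$ and $X$. A union bound over $e$ gives
$$\Phi(S_v)\,\mathbb P[E_j,\ T\subseteq J]\le h\,\Phi(S_v)\Phi(T)\,\gamma^{j-k-|T|}.$$
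Thus Eq. (3) holds with $\kappa=h\gamma^{j-k}$ and $\eta=1/\gamma$. Lemma 2 yields
$$\mathbb P[E_j]\le h\gamma^{-k}(\gamma+\gamma^2)^j\,z_v(\emptyset)/z^2.$$

Since $\gamma+\gamma^2\le\sqrt\gamma\le1/2$, we have $\sum_{j>m}(\gamma+\gamma^2)^j\le\gamma^{m/2}$. Hence rule (c) applies at $v$ with probability at most $\Lambda\Phi(S_v)z_v(\emptyset)/z^2$, where
$$\Lambda=(1+\gamma^2)^m+h\gamma^{m/2-k}.$$
This bound also holds when $\Phi(S_v)=0$.

*Step 3: summing over nodes.* By Eqs. (1) and (2),
$$\Phi(S_v)z_v(\emptyset)\le\theta^{-1}\,\mathbb P[X\text{ stops at }v,\ f\notin A(X)].$$
The events on the right are disjoint from each other and from event (a). Policy $A$ drops $f$ on all of them, and also on event (a). Event (b) has probability at most $\rho^{k+1}$ by Eq. (1). Therefore
$$\mu_f(B)\le\frac{\Lambda}{\theta z^2}\,\mu_f(A)+\rho^{k+1}.\tag{4}$$

*Step 4: the parameters.* Take $z=1-\varepsilon/16$ and $\gamma^2=\varepsilon/(16m)$. The choice of $m$ gives
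$$h\gamma^{m/2-k}\le hm^{-m/8}\le\varepsilon/16.$$
So $\Lambda\le\exp(\varepsilon/16)+\varepsilon/16\le\exp(\varepsilon/8)$. Also $1/(\theta z^2)\le(1-\varepsilon/16)^{-3}\le\exp(\varepsilon/5)$. The factor in Eq. (4) is thus at most $\exp(13\varepsilon/40)\le1+\varepsilon$. Finally, $\theta\ge15/16$ gives $2\lambda\le(35/\varepsilon)\gamma^{-k}$. ∎

**Remark:** Steps 1–3 work for every integer $m\ge0$, which gives a tradeoff. Suppose $(k+1)\rho\le1/2$, and take $z=1/2$, $\gamma=1/4$ and $m=2k+\lceil\log_2h\rceil$. The overhead is then at most $8\cdot4^k$, independently of $h$, and the factor in Eq. (4) is $O_k(h^{1/10})$.

## V. Practical Consideration

A central controller may choose the routes too. Call a policy *adaptive* if, for every failure set, it chooses the served flows and a surviving route for each, subject to the capacities. Coherence still refers to the set of served flows.

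**Theorem 2.** Let $A$ be an adaptive policy with overhead one. Suppose every route it uses has at most $h$ links and total failure probability at most $\rho$, where $(k+1)\rho\le1/2$. For every integer $j\ge1$ there is a coherent policy $B$, which may split each flow among these routes, with overhead $44(k+1)j^k$ and
$$\mu_f(B)\le8\mu_f(A)+2\rho^{k+1}+4hj^{k-j}\qquad\text{for every }f.$$

**Proof:** Grow a random failover tree for each flow. At a node $v$, consider the configuration $X_v=(X\cup S_v)\setminus U_v$. The node is *closed* if $|S_v|=k+1$, or if $A$ drops $f$ at $X_v$ with probability at least $1/2$. Otherwise it is open, and we draw $P_v$ afresh from the law of the route of $f$ at $X_v$, given that $f$ is served. Children are defined as before, and Eq. (1) holds with $\theta=1/2$.

Split $f$ among its possible trees in proportion to their probabilities. Let $d_v$ be the demand assigned to the tree containing $v$.

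*Load bound.* For every link $e$ and set $T$, we claim that
$$\sum_{v\text{ open}:\ e\in P_v,\ T\subseteq S_v}d_v\Phi(S_v\setminus T)\le4(k+1)c_e,\tag{5}$$
where the sum covers all trees of all flows.

Consider a node with $T\subseteq S_v$ and $|S_v|\le k$. The set $X\cup T$ reaches it with probability at least $\Phi(S_v\setminus T)/2$, and given this it has the law of $X_v$. The probability of drawing a route through $e$ at this node is at most twice the probability that $A$ routes $f$ through $e$ at $X_v$. So, averaged over this draw, the node contributes at most
$$4d_f\,\mathbb P[X\cup T\text{ reaches }v,\ A\text{ routes }f\text{ through }e\text{ at }X\cup T].$$
In each tree, $X\cup T$ reaches at most $k+1$ such nodes. The load of $A$ on $e$ is at most $c_e$, so summing and averaging over the trees gives Eq. (5).

Put $\gamma=1/j$ and $C_e=11(k+1)j^kc_e$. For $|W|<j$, group the nodes by $T=S_v\cap W$. Eq. (5) gives
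$$\sum_{v\text{ open}:\ e\in P_v}d_v\Phi(S_v\setminus W)\gamma^{-|S_v\setminus W|}\le4(k+1)c_e\,j^k(1+1/j)^j\le C_e.$$
Call $e$ *hot* at $L$ if the open nodes with $e\in P_v$ and $S_v\subseteq L$ have total demand at least $2C_e$. Lemma 3 shows that every open node $v$ satisfies
$$\mathbb P[S_v\subseteq X,\ e\text{ is hot at }X]\le\Phi(S_v)j^{k-j}.\tag{6}$$

*The policy.* Call a tree *lost* at $X$ if it has a node with $S_v\subseteq X$ that is closed, or whose route contains a hot link. A lost tree stays lost when $X$ grows. Serve $f$ exactly when its lost trees have total probability less than $1/2$. This is coherent.

In every remaining tree, $X$ stops at a node whose route has no hot link. Send that tree's demand along this route, scaled by at most two to make up the full demand. The load on $e$ is at most $4C_e$.

*Unavailability.* In a fixed tree, a closed node with $|S_v|\le k$ satisfies
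$$\Phi(S_v)\le4\,\mathbb P[X\text{ reaches }v,\ f\notin A(X)],$$
and these events are disjoint. Also $\sum_{v\text{ open}}\Phi(S_v)\le1/(1-\rho)\le2$. By Eqs. (1) and (6), the tree is lost with probability at most $4\mu_f(A)+\rho^{k+1}+2hj^{k-j}$. Markov's inequality completes the proof. ∎

**Remark:** For small $\delta>0$, some $j=O_k(\log(h/\delta)/\log\log(h/\delta))$ makes the last term at most $\delta$.

## VI. Evaluation of Coherent Policies

We evaluate all coherent policies at once on two families of networks.

### A. A Network with Reliable Routes

**Theorem 3.** Fix $k\ge1$, $\beta\ge1$ and $\rho_0>0$. There is $c>0$ such that the following holds for all sufficiently large $h$. Some $(k,h,\rho)$-reliable network with $\rho\le\rho_0$, unit demands and minimum-hop routing has a policy $A$ with overhead one, such that every coherent policy $B$ with overhead at most $c(\log h/\log\log h)^{k/2}$ satisfies
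$$\mu_f(B)>\beta\big(\mu_f(A)+\rho^{k+1}\big)\qquad\text{for some flow }f.$$

**Proof:** Let $j$ be the largest integer with $(8j^2)^j\le h$, so $j=\Theta(\log h/\log\log h)$. Put
$$n=8j^2,\qquad\rho=\frac1{2j},\qquad\tau=\sqrt{20\beta j}.$$
There are $n$ *fragile* links, indexed by $[n]$, each failing with probability $\rho$. No other link fails.

*Step 1: flows and bottlenecks.* A flow type is a pair $(S,a)$ with $S\subseteq a\subseteq[n]$, $|S|=k$ and $|a|=n/2$. A bottleneck type is a set $y\subseteq[n]$ of size $j$. The two are incident if $S\subseteq y\subseteq a$. A flow type has $R=\binom{n/2-k}{j-k}$ incidences. A bottleneck type has $\binom jkM$ incidences, where $M=\binom{n-j}{n/2-j}$.

Apply repeated 2-lifts to this bipartite graph until its girth exceeds $4R$. This is possible by a standard argument. A random 2-lift preserves the expected number of cycles of the current shortest length, and creates no shorter ones. The trivial lift doubles this number, so some lift reduces it.

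The vertices of the lifted graph are our flows and bottlenecks. All types have equally many copies, and each vertex has exactly one neighbor of each incident type.

*Step 2: the network.* Fragile links and bottlenecks are directed links with separate endpoints. Each flow has its own source and sink. Using new *connector* links, give a flow of type $(S,a)$ the following routes:

- for each $i\in S$, a short route of three links through fragile link $i$;
- one long route of $2R+1\le h$ links through its $R$ bottlenecks, in any order.

Any further path for this flow runs from its first bottleneck to its last one along connectors. Suppose it had at most $2R+1$ links. Together with the long route, it would give an undirected cycle of at most $2R-2$ connectors between bottlenecks. The connectors of one flow form a path, so the cycle uses connectors of at least two flows. Split it into maximal runs belonging to one flow. This gives a closed non-backtracking walk of length at most $4R-4$ in the incidence graph, contradicting the girth.

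Thus minimum-hop routing uses a short route if one survives, and otherwise the long route if it survives. A set of at most $k$ links that meets all $k$ short routes leaves the long route intact. Hence the network is $(k,h,\rho)$-reliable. All links other than bottlenecks get enough capacity for all flows.

*Step 3: the policy $A$.* For $X\subseteq[n]$, serve a flow of type $(S,a)$ if $S\not\subseteq X$, or if
$$|X|\le8j\quad\text{and}\quad|X\cap a|-|X\setminus a|\le\tau.\tag{7}$$
On failure sets not contained in $[n]$, which have probability zero, serve nothing.

Given $S\subseteq X$, the two statistics in Eq. (7) have means at most $4j+k$ and $k$. Both have variance at most $4j$. By Chebyshev's inequality, Eq. (7) fails with conditional probability at most $1/(5\beta)+o(1)$. So for large $j$,
$$\beta\big(\mu_f(A)+\rho^{k+1}\big)\le\rho^k/4.\tag{8}$$

Next we bound the load on a bottleneck of type $y$. It is zero unless $|X|\le8j$, so fix such an $X$ and put $r=|X\cap y|$. Then $\binom rkM$ flows are routed to the bottleneck.

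For a uniform $a\supseteq y$ of size $n/2$, the variable $Z=|X\cap(a\setminus y)|$ is hypergeometric with at most $8j$ draws. Its mean is
$$\mathbb EZ=(|X|-r)\frac{n/2-j}{n-j}\ge\frac{|X|-r}{2}-1.$$
Eq. (7) requires $2(Z+r)-|X|\le\tau$. If $r\ge2\tau+4$, this forces $Z\le\mathbb EZ-r/4$. By Hoeffding's bound, the served fraction is then at most $\exp(-r^2/(64j))$. The load is therefore at most
$$M\max\Big\{(2\tau+4)^k,\ \max_{r\ge0}r^k\exp\big(-r^2/(64j)\big)\Big\}\le KMj^{k/2},$$
where $K$ depends only on $k$ and $\beta$. Give every bottleneck capacity $KMj^{k/2}$. Then $A$ has overhead one.

*Step 4: coherent policies.* Let $B$ be coherent with overhead $\alpha\le j^{k/2}/(4Kk^k)$. Choose a flow $f$ uniformly, say of type $(S,a)$, and draw $X$ conditional on $S\subseteq X$. The variable $|X\cap a|$ has mean at least $2j$ and variance at most $2j$. For large $j$, it is therefore at least $j$ with probability at least $3/4$.

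On that event, choose uniformly a set $y$ of size $j$ with $S\subseteq y\subseteq X\cap a$. Let $b$ be the bottleneck of type $y$ on the long route of $f$. The conditional law of $(S,y,a)$ is invariant under permutations of $[n]$, so it is uniform over all such chains. Hence $(f,b)$ is a uniform incidence, and given $b$, the flow $f$ is uniform among its $\binom jkM$ neighbors.

When exactly the links of $y$ fail, all these neighbors are routed through $b$. Using $\binom jk\ge(j/k)^k$, the fraction of them that $B$ serves is at most
$$\alpha Kj^{k/2}\Big/\binom jk\le\frac14.$$
By coherence, $f\in B(X)$ implies $f\in B(y)$. So in this experiment $f$ is served at $X$ with probability at most $1/4+1/4$. Some flow therefore has $\mu_f(B)\ge\rho^k/2$. Comparing with Eq. (8) proves the theorem. ∎

**Remark:** Policy $A$ exploits fluctuations of order $\sqrt j$ in the failure counts. A coherent policy must also handle every $j$-subset of the failures, and at such a subset the competing flows are symmetric. The networks used here are very large, and $A$ is not max-min fairness.

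### B. A Network with Unreliable Routes

Reliable links alone do not suffice for Theorem 1.

**Theorem 4.** For all $N\ge1$ and $p,\delta\in(0,1)$, there is a single-sink network with $N$ unit flows, minimum-hop routing and all $p_e\le p$, such that:

- max-min fairness gives every flow unavailability at most $\delta$;
- every coherent policy with overhead $\alpha\in[1,N]$ serves at most $\alpha(2+\ln(N/\alpha))$ flows in expectation.

**Proof:** Choose $\ell$ with $q:=(1-p)^\ell\le\delta/(2N)$, and $H$ with $(1-q)^H\le\delta/2$. Join each of the $N$ sources to each of $H$ hubs by a private path of $\ell$ links, each failing with probability $p$. Join each hub to the sink by a link that never fails. All capacities are one, and ties are broken by hub index.

Under max-min fairness, a flow fails only if it is disconnected or shares its hub. This has probability at most $(1-q)^H+(N-1)q\le\delta$.

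Let $B$ be coherent. Let $X_i$ consist of the failures on paths to hubs $1,\dots,i-1$. Let $F_i$ be the set of flows whose first $i-1$ paths have all failed. At $X_i$ these flows all use hub $i$, so $|B(X_i)\cap F_i|\le\alpha$.

A flow served through hub $i$ at $X$ lies in $B(X_i)\cap F_i$, by coherence. Its $i$th path also survives, which has probability $q$ independently of $X_i$. Hence
$$\mathbb E|B(X)|\le\sum_{i\ge1}q\min\{\alpha,\ N(1-q)^{i-1}\}.$$
With $t=\lceil q^{-1}\ln(N/\alpha)\rceil$, the first $t$ terms sum to at most $\alpha(1+\ln(N/\alpha))$. The others sum to at most $N(1-q)^t\le\alpha$. ∎

**Remark:** Here a coherent policy needs overhead greater than $N/10$ just to reach an average availability of one half.

## VII. Applications in Capacity Planning

Suppose the network satisfies the hypotheses of Theorem 1, and every availability target $o_f$ satisfies $1-o_f\ge\rho^{k+1}/\varepsilon$. If any policy meets the targets, then a coherent policy with the overhead of Theorem 1 keeps each unavailability within $(1+2\varepsilon)(1-o_f)$. Under that policy, SEEDs describe all flow failures.

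**Insight 1:** *With reliable routes, the cost of coherence is controlled locally.* Adding links or flows does not change the bound, as long as $k$, $h$ and $\rho$ remain valid.

**Insight 2:** *Stricter targets raise the worst-case cost.* Each further failover that the targets must cover multiplies its order of growth by $\sqrt{\log h/\log\log h}$.

## VIII. Conclusion

SEEDs describe all flow failures exactly when the allocation policy is coherent. For fixed failover lists with reliable routes and fixed $k$, we determined the worst-case capacity factor needed for coherence. It is $\Theta((\log h/\log\log h)^{k/2})$ when unavailabilities may grow by a fixed factor greater than one, plus $\rho^{k+1}$. Without reliable routes, the factor can be linear in the number of flows.

Two questions remain open. Our policy is defined by an exhaustive search, and we bound neither its running time nor its number of SEEDs. For adaptive routing, we do not know whether the exponent $k$ in Theorem 2 can be lowered to $k/2$.
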